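\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sone}{\mathbb{S}^1}

\begin{document}

\title{A short proof of the necessary and sufficient condition for the existence of a Fr\'echet mean on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Charlier characterized the probability measures on the circle that have a unique Fr\'echet mean by two families of inequalities, which compare the measure with the uniform one. We obtain both families at once, for an arbitrary measure, by integrating one algebraic identity against the difference of the two measures. The proof involves no case distinction. The same identity extends Charlier's sufficient condition $P(\alpha,\varphi)$ up to the optimal threshold for $\varphi$.
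\end{abstract}

\section{Introduction}

\subsection{Means of non-Euclidean data}

Directions and phases are points of a circle, and the average of their angles depends on where the circle is cut open, see \cite{MJ}. Fr\'echet \cite{Fr} proposed a notion of mean that uses only the metric: a minimizer of the expected squared distance to the data. Statistical results about this mean usually require the minimizer to be unique, see e.g.\ \cite{BP}. This holds for measures with small support \cite{Af} and for certain symmetric densities \cite{KS}. On the other hand, on a closed manifold the measures with several minimizers are dense \cite{HL}. For the circle an exact criterion is known, and our subject is its proof.

\subsection{Fr\'echet mean on the circle}

Let $d$ be the arclength distance on the unit circle $\Sone\subset\mathbb C$. The Fr\'echet functional of a Borel probability measure $\mu$ on $\Sone$ is the continuous function
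\[
F_\mu(p)=\frac12\int_{\Sone}d^2(y,p)\,d\mu(y),\qquad p\in\Sone .
\]

\begin{definition}
A point $p^*$ is a \emph{well defined Fr\'echet mean} of $\mu$ if $F_\mu(q)>F_\mu(p^*)$ for every $q\neq p^*$.
\end{definition}

Charlier \cite[Theorem 4.1]{Ch} determined exactly when a critical point of $F_\mu$ has this property. His result is restated as Theorem \ref{th:main} below. His proof computes the derivative of $F_\mu$ along the whole circle, with its jumps. It then integrates this derivative, treating in turn atomless, finitely supported and countably supported measures.

The simplest earlier argument that we know is due to Hotz and Huckemann \cite[Theorem 3.1 and equation (3)]{HH}, and it is the closest to ours. They start from a local minimizer, move it by an angle $\theta>0$, split the integral at the new antipode and expand the squares on each piece. They deduce that the original antipode is not an atom, and use this in an integration by parts in the sense of distributions. The uniform measure appears at the end, when a leftover term $\theta^2$ is rewritten as an integral of its distribution function. The angles $\theta<0$ require a second, analogous computation.

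Our proof rests on two observations.
\begin{enumerate}
\item If a point is located by the coordinate $a$ of its \emph{antipode}, its squared distance to the point of coordinate $x$ is $(\pi-|x-a|)^2$. This one expression is valid for all $x$ and $a$. So there is no integral to split, and no distinction between moving left and moving right.
\item The uniform measure has a constant Fr\'echet functional, so it may be subtracted from $\mu$ \emph{before} computing. At a critical point the difference of the two measures annihilates affine functions, and all that remains of $(\pi-|x-a|)^2-x^2$ is the term in $|x-a|$.
\end{enumerate}
Charlier's two integrals are then the contributions of $x<a$ and of $x>a$ to this term, and they are equal. Atoms play no role.

The ingredients are classical. Up to normalization, $(\pi-|x-a|)^2$ is the familiar closed form of the second periodic Bernoulli polynomial. The integral of $|x-a|$ against a measure is the usual one-dimensional potential \cite{CW}, and its expression by integrated tails is standard in the theory of the convex order \cite[Section 3.A]{SS}. The constancy of the uniform Fr\'echet functional is pointed out in the introduction of \cite{Ch}, although the proof there does not use it. Our contribution is the way these facts are combined, and the sharp criterion of Theorem \ref{th:P}.

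\subsection{Organization of the paper}

Section \ref{sec:not} fixes the notations. Section \ref{sec:F} gives a formula for $F_\mu$ and identifies the critical points. In Section \ref{sec:main} we deduce Charlier's theorem and then, as a separate application, improve the criterion $P(\alpha,\varphi)$. The proofs use no result from \cite{Ch} or \cite{HH}.

\section{Notations}\label{sec:not}

We write $u_+=\max(u,0)$. Integrals in the variable $x$ are taken over $[-\pi,\pi[$.

\subsection{Normal coordinates and distance}

For $p\in\Sone$ and $\theta\in\R$, let $e_p(\theta)=e^{i\theta}p$. The antipode of $e_p(a)$ is $-e_p(a)=e_p(a-\pi)$. As $a$ runs over $]-\pi,\pi[$, this antipode runs over $\Sone\setminus\{p\}$. For all $x,a\in[-\pi,\pi]$,
\begin{equation}\label{eq:dist}
d\big(e_p(x),p\big)=|x|,\qquad d\big(e_p(x),-e_p(a)\big)=\big|\pi-|x-a|\big| .
\end{equation}
Indeed, turning from $e_p(a)$ in a suitable direction, we reach $e_p(x)$ after the angle $|x-a|\in[0,2\pi]$ and $-e_p(a)$ after the angle $\pi$. These angles differ by at most $\pi$.

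\subsection{Probability measures}

Let $\mu_p$ be the probability measure on $[-\pi,\pi[$ that $e_p$ maps to $\mu$, and let $m(\mu_p)=\int x\,d\mu_p(x)$. Let $\lambda$ be the uniform probability measure on $[-\pi,\pi[$. The signed measure $\nu_p=\lambda-\mu_p$ satisfies
\begin{equation}\label{eq:mom}
\int d\nu_p(x)=0,\qquad \int x\,d\nu_p(x)=-m(\mu_p).
\end{equation}

\section{The Fr\'echet functional on the circle}\label{sec:F}

\subsection{The Fr\'echet functional as a potential}

\begin{proposition}\label{prop:F}
For every probability measure $\mu$ on $\Sone$, every $p\in\Sone$ and every $a\in[-\pi,\pi]$,
\begin{equation}\label{eq:F}
F_\mu(-e_p(a))-F_\mu(p)=\pi\int|x-a|\,d\nu_p(x)-a\,m(\mu_p).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:dist},
\[
\tfrac12 d^2\big(e_p(x),p\big)-\tfrac12 d^2\big(e_p(x),-e_p(a)\big)=\pi|x-a|+ax-\tfrac12(\pi^2+a^2).
\]
Integrate against $\nu_p=\lambda-\mu_p$. On the left, $\lambda$ contributes zero by rotation invariance. On the right, use \eqref{eq:mom}.
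\end{proof}

\subsection{Critical points}

As in \cite{Ch}, derivatives of $F_\mu$ are taken from the left. Thus $p$ is a \emph{critical point} if the left derivative of $\theta\mapsto F_\mu(e_p(\theta))$ vanishes at $0$. Formula \eqref{eq:F} contains the well-known description of these points.

\begin{corollary}\label{cor:crit}
A point $p$ is critical if and only if $m(\mu_p)=0$.
\end{corollary}

\begin{proof}
For each $x\in[-\pi,\pi[$, the function $a\mapsto|x-a|$ is $1$-Lipschitz and has slope $1$ near $\pi$. By dominated convergence, the left derivative of \eqref{eq:F} at $a=\pi$ is $\pi\int d\nu_p-m(\mu_p)=-m(\mu_p)$.
\end{proof}

\begin{remark}
This argument also applies to difference quotients whose two endpoints both tend to $\pi$ from the left. Hence the left derivative equals the left limit of the ordinary derivative, which is how the convention is phrased in \cite{Ch}. The antipode of a critical point is allowed to be an atom.
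\end{remark}

\section{Necessary and sufficient condition for the existence of the Fr\'echet mean}\label{sec:main}

\subsection{Main result}

\begin{theorem}[Charlier]\label{th:main}
Let $\mu$ be any probability measure on $\Sone$. For a critical point $p^*$ of $F_\mu$, the two statements below are equivalent.
\begin{enumerate}
\item The point $p^*$ is a well defined Fr\'echet mean of $\mu$.
\item We have
\begin{align*}
\int_0^\theta(\lambda-\mu_{p^*})\big([-\pi,-\pi+t[\big)\,dt&>0\qquad\text{for all }0<\theta<\pi,\\
\int_\theta^0(\lambda-\mu_{p^*})\big(]\pi+t,\pi[\big)\,dt&>0\qquad\text{for all }-\pi\le\theta<0.
\end{align*}
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{th:main}}

Write $\nu=\nu_{p^*}$. For $|a|<\pi$, Fubini's theorem gives
\begin{align*}
L(a)&:=\int_{-\pi}^a\nu\big([-\pi,s[\big)\,ds=\int(a-x)_+\,d\nu(x),\\
R(a)&:=\int_a^\pi\nu\big(]s,\pi[\big)\,ds=\int(x-a)_+\,d\nu(x).
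\end{align*}
By Corollary \ref{cor:crit}, $m(\mu_{p^*})=0$. So $L(a)-R(a)=\int(a-x)\,d\nu=0$, while $L(a)+R(a)=\int|x-a|\,d\nu$. Formula \eqref{eq:F} therefore reads
\[
F_\mu(-e_{p^*}(a))-F_\mu(p^*)=2\pi L(a)=2\pi R(a).
\]
Statement 1 says that this quantity is positive for all $a\in\,]-\pi,\pi[$. The integrals of Statement 2 are $L(\theta-\pi)$ and $R(\theta+\pi)$, so Statement 2 says that it is positive on $]-\pi,0[$ and on $[0,\pi[$.\hfill$\Box$

\begin{remark}\label{rem:cx}
Two compactly supported probability measures $\rho,\rho'$ on $\R$ with equal means satisfy $\int\psi\,d\rho\le\int\psi\,d\rho'$ for all convex $\psi:\R\to\R$ if and only if they do so for the functions $\psi(x)=|x-a|$, $a\in\R$, see \cite[Section 3.A]{SS}. Hence \eqref{eq:F} shows that a critical point $p$ minimizes $F_\mu$ exactly when $\mu_p$ is smaller than $\lambda$ in the convex order.
\end{remark}

\subsection{The criterion $P(\alpha,\varphi)$}

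The proof of the main result is complete. We now apply Proposition \ref{prop:F} to the sufficient condition of \cite{Ch}, which can be checked without locating a critical point. It is defined there for densities, and we state it for general measures.

\begin{definition}
Let $p\in\Sone$, $0<\alpha\le1$ and $0<\varphi<\pi$. The measure $\mu$ satisfies $P(p,\alpha,\varphi)$ if $\mu_p(A)\le(1-\alpha)\lambda(A)$ for every Borel set $A\subset\{x\in[-\pi,\pi[\;:\,|x|>\varphi\}$.
\end{definition}

Let $\varphi_\alpha=\pi\sqrt\alpha/(1+\sqrt\alpha)$, the solution of $\varphi=\sqrt\alpha\,(\pi-\varphi)$. Charlier obtains uniqueness for $\varphi<\varphi_\alpha$ when $p$ is critical \cite[Proposition 4.1]{Ch}. For an arbitrary $p$ he requires $\varphi\le\delta\varphi_\alpha$ with $\delta<\frac12$, together with a lower bound on $\alpha$ given by a cubic equation \cite[Theorem 4.2]{Ch}. Both restrictions can be dropped. We need a standard lemma, whose argument appears in \cite[Section 2]{HH}.

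\begin{lemma}\label{lem:min}
If $q$ minimizes $F_\mu$, then $F_\mu(e_q(\theta))-F_\mu(q)\le\theta^2/2$ for all $\theta\in\R$.
\end{lemma}

\begin{proof}
Since $d(e_q(x),e_q(\theta))\le|x-\theta|$, with equality for $\theta=0$, we have
\[
0\le F_\mu(e_q(\theta))-F_\mu(q)\le\theta^2/2-\theta\,m(\mu_q).
\]
The choice $\theta=m(\mu_q)$ shows that $m(\mu_q)=0$.
\end{proof}

\begin{theorem}\label{th:P}
Let $p\in\Sone$ and $0<\alpha\le1$.
\begin{enumerate}
\item If $\mu$ satisfies $P(p,\alpha,\varphi)$ with $\varphi<\varphi_\alpha$, then $\mu$ has a well defined Fr\'echet mean. If $p$ is critical, this mean is $p$.
\item If $\varphi_\alpha<\varphi<\pi$, there is a measure $\mu$ with a density that satisfies $P(p,\alpha,\varphi)$ and for which both $p$ and $-p$ minimize $F_\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g(\theta)=F_\mu(e_p(\theta))$. For $|\theta|\le\pi$ we have $\pi\int|x-\theta|\,d\lambda(x)=(\pi^2+\theta^2)/2$. So Proposition \ref{prop:F}, with base point $-p$, gives
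\begin{equation}\label{eq:g}
g(\theta)-g(\pi)=\frac\alpha2(\pi^2+\theta^2)-\theta\,m(\mu_{-p})+\pi\int|x-\theta|\,d\sigma(x),\qquad\sigma=(1-\alpha)\lambda-\mu_{-p}.
\end{equation}

To prove Statement 1, put $w=\pi-\varphi$. The hypothesis means that $\sigma$ is nonnegative on $]-w,w[$. For $|x|\ge w$, the function $\theta\mapsto|x-\theta|$ is affine on $[-w,w]$. Hence $g(\theta)-\alpha\theta^2/2$ is convex on $[-w,w]$, and $g$ has a unique minimizer $c$ on this interval. The convex function $g(\theta)-\alpha(\theta-c)^2/2$ has the same one-sided derivatives at $c$ as $g$, so it is also minimal at $c$:
\[
g(\theta)-g(c)\ge\frac\alpha2(\theta-c)^2,\qquad|\theta|\le w.
\]
Suppose that $g$ has a global minimizer $s\in\,]w,2\pi-w[$. Then $g(s)\le g(c)$, and Lemma \ref{lem:min} at $q=e_p(s)$ yields
\begin{align*}
\frac\alpha2(w-c)^2&\le g(w)-g(s)\le\frac12(s-w)^2,\\
\frac\alpha2(w+c)^2&\le g(-w)-g(s)=g(2\pi-w)-g(s)\le\frac12(2\pi-w-s)^2.
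\end{align*}
Taking square roots and adding, we get $\sqrt\alpha\,w\le\pi-w$. This means $\varphi\ge\varphi_\alpha$, a contradiction. Thus $e_p(c)$ is the only minimizer of $F_\mu$. If $p$ is critical, then $c=0$ by convexity of $g$ on $[-w,w]$.

To prove Statement 2, put $w=\pi-\varphi_\alpha$. First let $\mu_{-p}$ be equal to $(1-\alpha)\lambda$ on $]-w,w[$, with the remaining mass shared equally between atoms at $\pm w$. Then $m(\mu_{-p})=0$ and
\[
g(\theta)-g(\pi)=\frac{\pi^2+\theta^2}{2}-\pi\int|x-\theta|\,d\mu_{-p}(x)=
\begin{cases}(\pi-|\theta|)^2/2,& w\le|\theta|\le\pi,\\ \alpha\theta^2/2,&|\theta|\le w.\end{cases}
\]
In the first case, the integral equals $|\theta|$. In the second, $g(\theta)-g(\pi)-\alpha\theta^2/2$ is affine by \eqref{eq:g}, and it vanishes at $\pm w$ because $\alpha w^2=(\pi-w)^2$. So $p$ and $-p$ are minimizers.

Now spread each atom uniformly over the interval of radius $\varepsilon$ centered at it. For small $\varepsilon$, the mean of $\mu_{-p}$ remains $0$. The integral above is unchanged when $\big||\theta|-w\big|\ge\varepsilon$, and it changes by at most $\varepsilon$ otherwise. Since the original value of $g(\pm w)-g(\pi)$ is positive, $p$ and $-p$ remain minimizers if $\varepsilon$ is small enough. The new measure has a density, and it satisfies $P(p,\alpha,\varphi)$ once $\varepsilon<\varphi-\varphi_\alpha$.
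\end{proof}

\section{Conclusion}

In the coordinate of the antipode, and up to an affine function, the Fr\'echet functional is a multiple of the potential of $\lambda-\mu_p$. Charlier's condition states that this potential is positive inside the chart, and the uniform measure enters because it is rotation invariant. The argument depends on the cancellation of $x^2$ between two squared distances, which reflects the flatness of the circle. It does not extend as it stands to spheres of higher dimension.

\end{document}
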